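# Limits to the separation of variables and groups in the Bayes linear analysis of co-exchangeable populations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When $v_0$ variables are measured on samples from $g_0$ co-exchangeable groups with separable covariance matrices, the Bayes linear adjustment of the population means splits exactly into $v_0$ group problems, each involving one quantity per group. We determine how much of this reduction survives without separability. We allow $rv_0$ group problems, $1\le r\le\min(g_0,v_0)$, preceded and followed by arbitrary linear operations inside each group, and measure performance by the resolved uncertainty summed over groups. Over all specifications that extend to infinite populations, and all designs with sampling fractions at least $\theta$, the proportion that can be retained in the worst case is of exact order $\theta+r/v_0+(r/g_0)^{1/2}$. If $r/g_0\to0$ and one term dominates the others, this proportion is asymptotic to $4\theta/(1+\theta)^2$, $r/v_0$ or $2(r/g_0)^{1/2}$ respectively. With infinite populations and sufficiently many groups, the value $r/v_0$ is approached even when the only departure from separability is one extra separable term in the covariance between individuals. That term can raise the number of group problems needed for an exact analysis from $v_0$ to $v_0^2$.

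*Some key words*: Bayes linear methods; co-exchangeability; dimension reduction; finite population sampling; resolved uncertainty; separable covariance; worst-case efficiency.

## 1 Introduction

A problem with many variables and many groups is far easier to interpret if it can be studied one variable at a time. Separability of the covariance matrices permits this, but it is a strong judgement. One might hope that it is only a convenience, and that well chosen variables would recover most of the information in any co-exchangeable model. In this paper we find out how much they can recover.

Goldstein and Wooff (1998) showed that the canonical directions for a second-order exchangeable sample do not depend on the sample size, and Shaw and Goldstein (2012) obtained the corresponding finite population results. Shaw and Goldstein (1999) treated several infinite populations with separable mean and residual components. The closest work to ours is Shaw and Goldstein (2017), where separability is imposed on individuals and the populations may be finite. They solve one variable problem and then, for each of the $v_0$ resulting directions, one group problem. Together these give the full adjustment.

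Similar reductions occur in geostatistics (Wackernagel, 1994), multi-output regression (Rakitsch et al., 2013; Bruinsma et al., 2020) and functional data analysis (Zapata et al., 2022). In each case structure is assumed which makes the reduction exact. Chen et al. (2026) bound the gain of joint over separate prediction in terms of the design, mainly for separable models. We know of no earlier worst-case bounds for the best reduction of a general co-exchangeable model.

We make the reduction much more flexible than that of Shaw and Goldstein (2017). Each group may use its own variables, which need not be orthogonal and may depend on the design. It may use its own data freely, and there may be $rv_0$ group problems instead of $v_0$. Our criterion is the resolved uncertainty summed over groups. For beliefs that extend to infinite populations, we obtain the worst-case efficiency up to an absolute constant for all $g_0$, $v_0$, $r\le\min(g_0,v_0)$ and $\theta$, and the exact constant in three limiting regimes. For infinite populations with an unrestricted number of groups, we then show that covariances with two separable terms are already as hard as general ones.

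Section 2 recalls the Bayes linear quantities that we need, and Section 3 defines the model and the reduced analyses. Section 4 gives the matching bounds and illustrates them with an examination example. Section 5 treats two separable terms. In Section 6 we obtain the worst-case order, for infinite populations, when the criterion is instead the sum of the canonical resolutions of the whole collection. Proofs are collected in the appendix.

## 2 Bayes linear methods and resolved uncertainty

All quantities are centred to have prior expectation zero. For random vectors $x$ and $y$, the adjusted expectation and adjusted variance are
$$E_y(x)=Cov(x,y)Var^{\dagger}(y)\,y,\qquad Var_y(x)=Var\{x-E_y(x)\},$$
where $\dagger$ denotes the Moore–Penrose inverse. The resolved uncertainty is
$$RU_y(x)=\operatorname{tr}\{I-Var^{-1}(x)Var_y(x)\}.$$
It equals the sum of the canonical resolutions and is unchanged by invertible linear transformations of $x$; see Goldstein and Wooff (2007, Chapter 3).

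We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$ and $\|A\|^2=\langle A,A\rangle$. The relation $A\succeq B$ means that $A-B$ is non-negative definite, and $e_t$ is the $t$th coordinate vector.

## 3 Multivariate co-exchangeable structures without separability

### 3.1 The model

Let $\mathcal C_{gi}$ be the vector of $v_0$ measurements on individual $i$ of group $g$, for $g=1,\ldots,g_0$.

**Assumption 1.** *We have $Var(\mathcal C_{gi})=D_g$ and $Cov(\mathcal C_{gi},\mathcal C_{hj})=C_{gh}$ whenever $(g,i)\ne(h,j)$. The block matrix $\Gamma=(C_{gh})$ and the matrices $D_g-C_{gg}$ are positive definite.*

This is co-exchangeability (Goldstein, 1986), with the requirement that the beliefs extend non-degenerately to infinite populations.

We sample $n_g\geq1$ of the $m_g>n_g$ individuals in group $g$. Put $\theta_g=n_g/m_g$, which is zero for an infinite population, and $R_g=(D_g-C_{gg})/n_g$. Let $x_g$ be the population mean and $y_g$ the sample mean, and stack these as $x$ and $y$. Deviations of sampled individuals from their sample means are uncorrelated with both $x$ and $y$, so we may take $y$ as the data. We have
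$$K=Var(x)=Cov(x,y)=\Gamma+\oplus_g\theta_gR_g,\qquad \Sigma=Var(y)=\Gamma+\oplus_gR_g .$$
Equivalently,
$$y_g=\mu_g+\epsilon_g,\qquad x_g=\theta_gy_g+(1-\theta_g)\mu_g+w_g, \tag{1}$$
where $\mu$, the $\epsilon_g$ and the $w_g$ are mutually uncorrelated, with variances $\Gamma$, $R_g$ and $\theta_g(1-\theta_g)R_g$.

We score a linear estimate $Ly$ of $x$ by its gain
$$G(L)=\sum_{g=1}^{g_0}\Big[v_0-E\big\|K_{gg}^{-1/2}\{x_g-(Ly)_g\}\big\|^2\Big]. \tag{2}$$
The maximum is attained by the full adjustment $L=K\Sigma^{-1}$, and equals $G^*=\sum_gRU_y(x_g)$.

### 3.2 Reduced analyses

Let $r$ be an integer with $1\le r\le\min(g_0,v_0)$, and put $q=rv_0$.

**Definition 1.** *A reduced analysis of order $r$ is an estimate $Ly$ whose $v_0\times v_0$ blocks satisfy*
$$L_{gh}=P_g\Delta_{gh}Q_h^T\qquad(g\ne h), \tag{3}$$
*where $P_g$ and $Q_h$ are any $v_0\times q$ matrices and each $\Delta_{gh}$ is diagonal. The blocks $L_{gg}$ are unrestricted.*

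Thus group $h$ forms $q$ summaries $Q_h^Ty_h$. The $t$th group problem combines the $t$th summaries across groups in any linear way. Group $g$ then combines its $q$ results with its own data. The matrix form (3) is used by Lee et al. (2024) to compress neural networks, and they note that it includes all matrices of rank at most $q$. Neither the class (3) nor the gain (2) is affected by a separate change of variables in each group.

**Definition 2.** *The efficiency $\operatorname{eff}_r$ of a model and design is the supremum of $G(L)/G^*$ over reduced analyses of order $r$. For $0\le\theta<1$, the worst-case efficiency $\mathcal E=\mathcal E(g_0,v_0,r,\theta)$ is the infimum of $\operatorname{eff}_r$ over models satisfying Assumption 1 and designs with every $\theta_g\ge\theta$.*

The shortfall $G^*-\sup G(L)$ is the squared distance from $K\Sigma^{-1}$ to a fixed set, in the norm $L\mapsto\|(\oplus_gK_{gg})^{-1/2}L\Sigma^{1/2}\|$. Hence $\operatorname{eff}_r$ is continuous in $(K,\Sigma)$ wherever $\Sigma$ and the $K_{gg}$ are positive definite. Under that condition, examples which bound $\mathcal E$ may have singular $\Gamma$ and $R_g$, and may have every $\theta_g=\theta$ even if $\theta$ is irrational.

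### 3.3 Relationship with the separable model

Shaw and Goldstein (2017) assume that
$$D_g=\gamma_gD,\qquad C_{gh}=\alpha_{gh}C. \tag{4}$$
Their canonical variable directions form a matrix $U$ for which $U^TCU$ and $U^TDU$ are diagonal. In these variables every block of $K$ and $\Sigma$, and so of $K\Sigma^{-1}$, is diagonal. The full adjustment therefore satisfies (3) with $Q_g=U$ and $P_g=U^{-T}$, and $\operatorname{eff}_1=1$. The same argument applies whenever all the $C_{gh}$ and $D_g$ are linear combinations of two positive definite matrices.

## 4 Sampling from general co-exchangeable populations

### 4.1 Guarantees: what can always be retained

Define
$$f_1=\frac{4\theta}{(1+\theta)^2},\qquad f_2=\frac r{v_0},\qquad f_3=1-\Big\{1+\Big(1+\frac{g_0}r\Big)^{-1/2}\Big\}^{-2}.$$
Up to absolute constants these are $\theta$, $r/v_0$ and $(r/g_0)^{1/2}$. As $r/g_0\to0$ we have $f_3\sim2(r/g_0)^{1/2}$.

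**Theorem 1.** *Under Assumption 1, if every $\theta_g\ge\theta$ then $\operatorname{eff}_r\ge\max(f_1,f_2,f_3)$. If $r=\min(g_0,v_0)$ then $\operatorname{eff}_r=1$.*

Each bound comes from a different analysis. For $f_1$, each group is adjusted by its own data alone. For $f_2$, each group also receives the full adjustment of $r$ chosen quantities. For $f_3$, each group supplements its own data with $q$ summaries of the whole sample, common to all groups. The square root in $f_3$ reflects a trade-off: if the groups learn little from their own data, then any substantial information that they share must be concentrated in few directions.

### 4.2 Limits: randomly oriented groups

Let $\mathcal L(a,k)$ be the set of $av_0\times kv_0$ matrices all of whose blocks have the form $P_g\Delta_{gh}Q_h^T$. The part of a reduced analysis linking $a$ groups to $k$ other groups lies in this set. For a matrix $Z$ of the same size let
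$$\psi(Z)=\sup\{\langle Z,L\rangle^2: L\in\mathcal L(a,k),\ \|L\|=1\}.$$
Put $\omega(a,k)=E\psi(Z)/(akv_0^2)$, where $Z$ has independent standard normal entries. This is the proportion of the expected sum of squares of $Z$ that $\mathcal L(a,k)$ can explain.

**Lemma 1.** *If $0<\eta\le1$ and $(\pi_1,\pi_2,\pi_3)$ is any ordering of $(r/a,\ r/k,\ r/v_0)$, then*
$$\omega(a,k)\le\exp(\eta)\,\pi_1+61\eta^{-2}(\pi_2+\pi_3).$$

The three ratios are the numbers of parameters in the $Q_h$, the $P_g$ and the $\Delta_{gh}$, divided by the number of entries of $Z$. No bound on the size of these parameters is needed. The proof adapts the tensor power moment method described by Harrow (2013); see also Dartois and McKenna (2026).

We now construct a model. Take $\sigma>0$ and positive integers $s$, $j$, $b$. Put $k=sj$ and $\ell=bj$, and suppose that $k+\ell\le g_0<k+\ell+j$. Every sampling fraction is $\theta$, and there are three kinds of group.

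* There are $k$ *source* groups with $R_g=0$. Their means $\mu_g$ stack to a vector $\xi$ with identity variance.
* There are $\ell$ *target* groups with $R_g=\sigma I$, arranged in $b$ batches of $j$. The means $\mu_g$ in batch $i$ stack to $X_i\xi$, where $X_i$ is a $jv_0\times kv_0$ matrix with orthonormal rows.
* Any remaining groups have $Var(\mu_g)=R_g=I$ and are uncorrelated with all others.

The full adjustment recovers $\mu_g$ exactly for every target. If the $X_i$ are chosen at random, a reduced analysis can transfer only a limited part of this information.

**Lemma 2.** *For some choice of $X_1,\ldots,X_b$ in this model,*
$$\operatorname{eff}_r\le\frac{(1+\theta\sigma)^2}{(1+\sigma)(1+\theta^2\sigma)}+(1+\theta\sigma)\frac{s+1}b+\Big(1+\frac2s\Big)\omega(\ell,k)+\frac{6b}\sigma\{\omega(\ell,k)+\omega(j,j)\}. \tag{5}$$

In order, the four terms account for a target's own data, the gain in the groups that are not targets, transfer from sources to targets, and transfer between targets.

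### 4.3 Guarantees and limits combined: the worst-case efficiency

Suitable choices of the parameters in (5) match each of the bounds of Theorem 1.

**Theorem 2.** *There is an absolute constant $c_0$ such that, for all $g_0$, $v_0$, $1\le r\le\min(g_0,v_0)$ and $0\le\theta<1$,*
$$\max(f_1,f_2,f_3)\le\mathcal E(g_0,v_0,r,\theta)\le c_0\max(f_1,f_2,f_3).$$
*Along any sequence of values of $(g_0,v_0,r,\theta)$ the following hold.*

1. *If $r/v_0+(r/g_0)^{1/2}=o(\theta)$, then $\mathcal E\sim4\theta/(1+\theta)^2$.*
2. *If $\theta+(r/g_0)^{1/2}=o(r/v_0)$, then $\mathcal E\sim r/v_0$.*
3. *If $\theta+r/v_0=o\{(r/g_0)^{1/2}\}$ and $r/g_0\to0$, then $\mathcal E\sim2(r/g_0)^{1/2}$.*

In particular, to guarantee a fixed positive efficiency when the sampling fractions are sufficiently small, a number of group problems of order $v_0\min(g_0,v_0)$ is necessary. By Theorem 1, $v_0\min(g_0,v_0)$ problems already give the exact answer. Settling for a fixed proportion of the information therefore saves only a constant factor.

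Part 1 shows the role of finiteness. At a fixed positive sampling fraction the worst-case efficiency stays bounded away from zero. However, for fixed $r$ and with $g_0,v_0\to\infty$, its limit is just what is guaranteed by ignoring the other groups altogether.

### 4.4 Examination data example

The examination considered by Shaw and Goldstein (2017) has $v_0=8$ questions and $g_0=3$ markers, who receive 51, 101 and 203 scripts. Suppose that ten scripts are sampled from each marker and that the examiner replaces (4) by any beliefs satisfying Assumption 1. For $r=1$ we have $f_1=0.179$, $f_2=1/8$ and $f_3=5/9$. Eight suitably chosen group problems thus retain at least five ninths of the resolved uncertainty, and 24 retain all of it.

Suppose instead that the examination is set nationally, with negligible sampling fractions. By part 2 of Theorem 2, the best possible guarantee tends to $r/8$ as the number of markers grows. In the limit, eight group problems guarantee one eighth of the resolved uncertainty, and 32 are needed to guarantee one half.

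## 5 Covariance matrices with two separable terms

### 5.1 One further term gives the worst case

The model of Section 4.2 is far from separable, so we might expect better behaviour from a modest extension of (4). Consider
$$D_g=\gamma_gD,\qquad C_{gh}=\alpha_{gh}C+\alpha'_{gh}C', \tag{6}$$
where $\gamma_g>0$ and $C$, $C'$, $D$, $A=(\alpha_{gh})$ and $A'=(\alpha'_{gh})$ are positive definite. This uses three matrices over the variables. By Section 3.3, two would give efficiency one.

**Theorem 3.** *Let $v_0\ge2$, $1\le r\le v_0$ and $\varepsilon>0$. For some $g_0$ there are a model of the form (6), satisfying Assumption 1, and a common sample size $n$ such that*
$$\operatorname{eff}_r<r/v_0+\varepsilon$$
*whenever the populations are infinite or sufficiently large.*

By Theorem 1, $r/v_0$ cannot be replaced by anything smaller, even for a general model. The proof applies to any integer number $q$ of group problems, with $r=q/v_0$. Thus $v_0^2$ group problems always suffice for an exact analysis, whereas $v_0^2-1$ do not suffice under (6).

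### 5.2 The construction

We use a dimension count of the kind introduced by Valiant (1977) for rigid matrices.

**Lemma 3.** *Let $\mathcal S$ be a semialgebraic set, of dimension at most $p$, of matrices of a fixed size with $d'$ columns, and let $1\le d<d'$. There is a $d\times d'$ matrix $H$ of rank $d$ such that $MH\in\mathcal S$ implies $\operatorname{rank}M\le p/(d'-d)$.*

Fix positive integers $a<k$ and $N$. The closure of $\mathcal L(a,k)$ has dimension at most $q(av_0+kv_0+ak)$. Lemma 3 therefore gives an $av_0\times kv_0$ matrix $H$, with $v_0\times v_0$ blocks $H_{cj}$, such that
$$MH\in\overline{\mathcal L(a,k)}\ \Rightarrow\ \operatorname{rank}M\le av_0\beta,\qquad\text{where }\ \beta=\frac k{k-a}\Big(\frac ra+\frac rk+\frac r{v_0}\Big). \tag{7}$$

Let $\mathbf 1$ be the vector of $v_0$ ones. For $\tau\geq1$ put
$$C=I-v_0^{-1}\mathbf 1\mathbf 1^T,\qquad C'=\operatorname{diag}(\tau^{2-2t})_{t=1}^{v_0},\qquad D=\operatorname{diag}(\tau^{2t})_{t=1}^{v_0}.$$
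The singularity of $C$ is removed at the end of the proof. For $c\le a$, $j\le k$ and $u,i\le v_0$, take mutually uncorrelated $v_0$-vectors with
$$Var(\xi_c)=C+C',\quad Var(\kappa_j)=\tau(C+C'),\quad Var(\phi_{cu})=\tau C,\quad Var(\zeta_{cui})=\tau^{2i-3}C'.$$
The populations are infinite and the groups are as follows, where $\delta_{ui}$ is the Kronecker delta.

| Groups | $\mu_g$ | $R_g$ |
|---|---|---|
| targets $(c,l)$, $l\le N$ | $\xi_c$ | $D$ |
| keys $j$ | $\kappa_j$ | $\tau^{-2v_0-1}D$ |
| shares $(c,u,i)$ | $\delta_{ui}\xi_c-\sum_j(H_{cj})_{ui}\kappa_j+\phi_{cu}+\zeta_{cui}$ | $\tau^{-2i-1}D$ |

Every coefficient in the middle column is a scalar. Hence $\Gamma=A\otimes C+A'\otimes C'$ with $A,A'\succeq0$.

The mechanism is borrowed from additive secret sharing. For large $\tau$, only the $i$th coordinate of share $(c,u,i)$ is usable, as $\zeta_{cui}$ hides the earlier coordinates and sampling error hides the later ones. The usable coordinates must be summed to cancel $\phi_{cu}$, and the keys must then be removed:
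$$\sum_i(y_{cui})_i+\sum_j(H_{cj}y_j)_u=(\xi_c)_u+\text{an error of variance }O(\tau^{-1}). \tag{8}$$
Thus, although the model is built from scalar coefficients, a good estimate must apply the matrices $H_{cj}$ to the keys. By (7), a reduced analysis can do so in only a limited number of directions.

## 6 An alternative criterion: the sum of the canonical resolutions

In (2) each group is standardised separately. Standardising the whole collection instead gives
$$G'(L)=g_0v_0-E\|K^{-1/2}(x-Ly)\|^2.$$
Its maximum is $RU_y(x)$, the sum of all $g_0v_0$ canonical resolutions. Let $\mathcal E'$ be the worst-case efficiency for $G'$, over models satisfying Assumption 1 with infinite populations.

**Theorem 4.** *For $1\le r\le\min(g_0,v_0)$,*
$$\frac r{\min(g_0,v_0)}\le\mathcal E'\le\frac{18r}{\min(g_0,v_0)}.$$

The square root of Theorem 2 is therefore specific to learning about the individual groups. Under either criterion, a fixed efficiency for infinite populations requires of the order of $v_0\min(g_0,v_0)$ group problems.

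## 7 Concluding remarks

For infinite populations, the reduction to $v_0$ group problems has no extension, with efficiency bounded away from zero uniformly in the dimensions, to general co-exchangeable models or even to (6). This is a worst-case conclusion, and a particular specification may behave much better.

The analyses in Theorem 1 are mostly constructed from the full solution. They show what can be represented by group problems, but do not offer a cheaper way of finding it. The upper bounds concern linear analyses with one round of group problems. We have not optimised $c_0$, nor found the exact constant when two terms in Theorem 2 are comparable. Finally, the example of Section 5 needs many groups and badly conditioned matrices. It would be useful to know how the worst case under (6) depends on the conditioning of $D$ relative to $C+C'$.

## Appendix

**Proof of Theorem 1 -** Choose variables in each group so that $K_{gg}=I$ and $\Omega_g=(1-\theta_g)R_g$ is diagonal, with entries $u_{gt}$. Then $\Sigma=K+\oplus_g\Omega_g$. Let $\hat x=E_y(x)$, $\check x_g=E_{y_g}(x_g)$ and $z=\hat x-\check x$. The gain of $\check x$ is
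$$G_0=E\|\check x\|^2=\sum_{g,t}(1+u_{gt})^{-1}.$$
Also $G^*=E\|\hat x\|^2$ and $G(L)=G^*-E\|\hat x-Ly\|^2$. As $z_g$ is uncorrelated with $y_g$,
$$G^*-G_0=E\|z\|^2=E(z^T\hat x). \tag{9}$$
For any orthogonal projection $\Pi$, the estimate $\check x+\Pi z$ therefore has gain $G_0+E\|\Pi z\|^2$.

*The bound $f_1$.* In (1), $w_g$ is uncorrelated with $y$ and $\mu$, so $G^*\le\sum_{g,t}(1-\theta u_{gt})$. The identity
$$4\theta(1+u)(1-\theta u)=(1+\theta)^2-(1-\theta-2\theta u)^2$$
gives $(1+u)^{-1}\ge f_1(1-\theta u)$ for $u\geq0$. Hence $G_0\ge f_1G^*$.

*The bound $f_2$.* Let $\Pi=\oplus_g\Pi_g$, where $\Pi_g$ projects onto $r$ leading eigenvectors $p_{g1},\ldots,p_{gr}$ of $Var(z_g)$. Each off-diagonal block in row $g$ of the estimate is a linear combination of the $q$ matrices $p_{gi}e_t^T$, so (3) holds. The gain is at least $G_0+f_2(G^*-G_0)\ge f_2G^*$. It equals $G^*$ if $r=v_0$.

*The bound $f_3$.* Let $a_i^2$ and $b_i^2$ be the eigenvalues of $Var(z)$ and $Var(\hat x)$ in decreasing order, with $a_i,b_i\ge0$. Let $\Pi$ project onto $q$ leading eigenvectors of $Var(z)$. The map $y\mapsto\Pi z$ has rank at most $q$, so (3) holds with $\Delta_{gh}=I$. The gain is $G_0+S$, where $S=\sum_{i\le q}a_i^2$. It equals $G^*$ if $r=g_0$.

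Since $(\Sigma^{-1})_{gg}\succeq(\Sigma_{gg})^{-1}$,
$$\operatorname{tr}(\Sigma^{-1}K)=g_0v_0-\sum_g\operatorname{tr}\{(\Sigma^{-1})_{gg}\Omega_g\}\le\sum_{g,t}\Big(1-\frac{u_{gt}}{1+u_{gt}}\Big)=G_0.$$
The $b_i$ are the singular values of $K\Sigma^{-1/2}$. Thus $\sum b_i^2=G^*$ and
$$\Big(\sum_ib_i\Big)^2\le\|K^{1/2}\|^2\,\|K^{1/2}\Sigma^{-1/2}\|^2\le g_0v_0G_0 .$$
As is usual in sparse approximation, we split the $a_i$ at the $q$th value. Put $c_i=\max(a_i^2-a_q^2,0)^{1/2}$, so that $a_i\le a_q+c_i$ and $S=qa_q^2+\sum c_i^2$. Let $\gamma=g_0/r$. By (9), von Neumann's trace inequality and the Cauchy–Schwarz inequality,
$$G^*-G_0\le\sum_ia_ib_i\le a_q\sum_ib_i+\Big(G^*\sum_ic_i^2\Big)^{1/2}\le S^{1/2}(\gamma G_0+G^*)^{1/2}.$$
Writing $\pi=G_0/G^*$ and $\rho=(1+\gamma)^{1/2}$, we obtain
$$\operatorname{eff}_r\ge\pi+\frac{(1-\pi)^2}{1+\gamma\pi}=1-\frac{\rho^2\pi(1-\pi)}{1+\gamma\pi}\ge1-\frac{\rho^2}{(1+\rho)^2}=f_3.$$
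The last inequality holds because $1+\gamma\pi-(1+\rho)^2\pi(1-\pi)=\{1-(1+\rho)\pi\}^2$. $\Box$

**Proof of Lemma 1 -** An element $L$ of $\mathcal L(a,k)$ is a trilinear function of three sets of parameters, of sizes $p_i=akv_0^2\pi_i$. For any integer $m\ge1$, its tensor power $L^{\otimes m}$ is homogeneous of degree $m$ in each set. Counting monomials, these tensor powers span a space of dimension at most
$$d_m=\prod_{i=1}^3\binom{p_i+m-1}m .$$

Let $He_m$ be the monic Hermite polynomial for the standard normal distribution. For $L\in\mathcal L(a,k)$ with $\|L\|=1$, put $h_L=He_m(\langle Z,L\rangle)$. The standard covariance formula for Hermite polynomials gives
$$E(h_Lh_{L'})=m!\,\langle L,L'\rangle^m=m!\,\langle L^{\otimes m},L'^{\otimes m}\rangle .$$
The polynomials $h_L$ therefore span a space of dimension at most $d_m$. Let $\varphi_1,\varphi_2,\ldots$ be a basis of this space, orthonormal for the law of $Z$. As $Eh_L^2=m!$, the Cauchy–Schwarz inequality gives $h_L^2\le m!\sum_i\varphi_i^2$ for every $Z$ and every such $L$.

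The zeros $t_i$ of $He_m$ are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\ldots,\sqrt{m-1}$. They are symmetric about zero and satisfy $t_i^2\le4m$. Hence $He_m(t)^2=\prod_i(t^2-t_i^2)\ge(t^2-4m)^m$ whenever $t^2\ge4m$. Taking the supremum over $L$ and then expectations,
$$E\big[\max\{\psi(Z)-4m,0\}^m\big]\le m!\,d_m .$$
By Jensen's inequality, $E\psi(Z)\le4m+(m!\,d_m)^{1/m}$.

Now $m!\binom{p_1+m-1}m\le(p_1+m)^m$, and for any $p$,
$$\binom{p+m-1}m\le\binom{p+m}m=\sum_i\binom pi\binom mi\le\sum_i\frac{(pm)^i}{(i!)^2}\le\exp(2\sqrt{pm}).$$
Thus
$$E\psi(Z)\le4m+(p_1+m)\exp\{2(\sqrt{p_2}+\sqrt{p_3})/\sqrt m\}.$$
Take $m=\lceil8\eta^{-2}(p_2+p_3)\rceil\le9\eta^{-2}(p_2+p_3)$. The exponent is then at most $\eta$, and the result follows from $9\{4+\exp(1)\}<61$. $\Box$

**Proof of Lemma 2 -** Let $X$ stack the $X_i$, and put
$$\Psi_1=\psi(X),\qquad\Psi_2=\sum_{i\ne i'}\psi(X_iX_{i'}^T).$$

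*Choice of $X$.* We use the standard comparison of orthonormal and Gaussian matrices through the polar decomposition; see Tropp (2012). Let $d=kv_0$, and let $Z_1,\ldots,Z_b$ be independent standard normal $jv_0\times d$ matrices. Write $Z_i=W_iX_i$ with $W_i=(Z_iZ_i^T)^{1/2}$. By orthogonal invariance, $W_i$ is independent of $X_i$ and $EW_i=\alpha I$ for some $\alpha$.

A uniformly chosen eigenvalue of $W_i$ has mean $\alpha$, second moment $d$ and fourth moment $d(d+jv_0+1)$. Hölder's inequality gives
$$\alpha^2\ge\frac{d^2}{d+jv_0+1}\ge\frac d{1+2/s}.$$
The function $\psi$ is convex and homogeneous of degree two, and $E(Z_i\mid X)=\alpha X_i$. For $i\ne i'$ the matrix $Z_iX_{i'}^T$ is standard normal. By Jensen's inequality, $\alpha^2E\Psi_1\le\ell kv_0^2\,\omega(\ell,k)$ and $\alpha^2E\Psi_2\le b^2j^2v_0^2\,\omega(j,j)$. Hence
$$E\Psi_1\le(1+2/s)\,\ell v_0\,\omega(\ell,k),\qquad E\Psi_2\le3b\,\ell v_0\,\omega(j,j).$$
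Let $\varepsilon$ be the sum of the last two terms of (5). We may then fix $X$ so that
$$\Psi_1+2(b\Psi_1+\Psi_2)/\sigma\le\ell v_0\varepsilon. \tag{10}$$

*Removing a target's own data.* Take any reduced analysis. Deleting the data of the uncorrelated groups from the targets' estimates can only improve them, so assume that this has been done. For a target $g$ put $\tilde\mu_g=\{(Ly)_g-\theta y_g\}/(1-\theta)$. By (1),
$$E\|x_g-(Ly)_g\|^2=v_0\theta(1-\theta)\sigma+(1-\theta)^2E\|\mu_g-\tilde\mu_g\|^2. \tag{11}$$
Let $u_g$ be the contribution of the other groups' data to $\tilde\mu_g$, and let $V_g=Var_{u_g}(\mu_g)\preceq I$. As $\epsilon_g$ is uncorrelated with $\mu_g$ and $u_g$, the variance of $\mu_g$ adjusted by both $u_g$ and $y_g$ is $\sigma V_g(V_g+\sigma I)^{-1}$. Hence
$$E\|\mu_g-\tilde\mu_g\|^2\ge\frac\sigma{1+\sigma}\operatorname{tr}V_g. \tag{12}$$

*Transfer from other groups.* Replacing $u_g$ by $E_{u_g}(\mu_g)$ only changes $P_g$. Over the targets, these adjusted expectations therefore stack to $S\xi+N(X\xi+\epsilon)$, where $\epsilon$ collects the targets' sampling errors and $S\in\mathcal L(\ell,k)$. The matrix $N$ has zero diagonal blocks, and its submatrices between distinct batches lie in $\mathcal L(j,j)$. With $T=S+NX$,
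$$\ell v_0-\sum_g\operatorname{tr}V_g=2\langle X,T\rangle-\|T\|^2-\sigma\|N\|^2. \tag{13}$$
We have $\langle X,T\rangle=\langle X,S\rangle+\langle XX^T,N\rangle$. The within-batch submatrices of $XX^T$ are identities, so they contribute $\operatorname{tr}N=0$. Also $X^TX\preceq bI$, which gives $\|S\|\le\|T\|+b^{1/2}\|N\|$. Therefore
$$\langle X,T\rangle\le\Psi_1^{1/2}\|S\|+\Psi_2^{1/2}\|N\|\le\Psi_1^{1/2}\|T\|+\{(b\Psi_1)^{1/2}+\Psi_2^{1/2}\}\|N\|.$$
Maximising over $\|T\|$ and $\|N\|$ shows that (13) is at most the left side of (10). Thus $\sum_g\operatorname{tr}V_g\ge\ell v_0(1-\varepsilon)$.

*The efficiency.* Each target has $K_{gg}=(1+\theta\sigma)I$. By (11) and (12), the targets contribute at most
$$\frac{\ell v_0}{1+\theta\sigma}\Big\{1+\theta^2\sigma-\frac{(1-\theta)^2\sigma}{1+\sigma}(1-\varepsilon)\Big\}\le\frac{\ell v_0}{1+\theta\sigma}\Big\{\frac{(1+\theta\sigma)^2}{1+\sigma}+\varepsilon\Big\}$$
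to $G(L)$. The other groups contribute at most $(g_0-\ell)v_0\le\ell v_0(s+1)/b$. The sources determine $\mu_g$ for every target, so (11) also gives $G^*\ge\ell v_0(1+\theta^2\sigma)/(1+\theta\sigma)$. Division yields (5). $\Box$

**Proof of Theorem 2 -** All the lower bounds follow from Theorem 1. By the continuity noted in Section 3.2, the right side of (5) bounds $\mathcal E$. Given $s$ and a number $\nu>0$, we apply it with
$$j=\lceil\nu g_0/s\rceil,\qquad b=\lfloor g_0/j\rfloor-s .$$

Let $\delta=\theta+r/v_0+(r/g_0)^{1/2}$, which is within absolute constant factors of $\max(f_1,f_2,f_3)$. If $\delta>1/8$ then $\mathcal E\le1<8\delta$. Otherwise take $s=1$ and $\nu=1/\sigma=\delta$. Since $\delta g_0\ge1$ we have $\delta g_0\le j\le2\delta g_0$, and so $1/(4\delta)\le b\le\sigma$. Also $\theta\sigma\le1$ and $r/j\le\delta$. By Lemma 1 with $\eta=1$, every term of (5) is at most an absolute multiple of $\delta$.

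For the three limits, fix $s$ and $\eta$. In each case we shall have $\nu\to0$, $\theta\sigma\le1$ and $\nu\ge(r/g_0)^{1/2}$ eventually. It follows that $\nu g_0\to\infty$, $k\sim\nu g_0$, $\ell\sim g_0$ and $b\sim s/\nu$. By Lemma 1, both values of $\omega$ in (5) are $O(\lambda)$, where $\lambda=r/v_0+r/(\nu g_0)$. Writing $\kappa\le4/\sigma$ for the first term of (5),
$$\mathcal E\le\kappa+\{1+o(1)\}(1+\theta\sigma)(1+1/s)\nu+(1+2/s)\,\omega(\ell,k)+O\{\lambda/(\nu\sigma)\}. \tag{14}$$
In each part below, $\zeta\to0$ by hypothesis.

1. Write $r/v_0+(r/g_0)^{1/2}=\zeta\theta$. Take $\sigma=1/\theta$ and $\nu=\zeta^{1/2}\theta$. Then $\kappa=f_1\geq\theta$ and $\lambda=O(\zeta\theta)$. The other terms of (14) are $O(\zeta^{1/2}\theta)$.

2. Write $\theta+(r/g_0)^{1/2}=\zeta f_2$. Take $\nu=\zeta^{1/3}f_2$ and $1/\sigma=\zeta^{2/3}f_2$. Then $\theta\sigma\to0$, $\nu\sigma\to\infty$ and $r/(\nu g_0)\le\zeta^{5/3}f_2$. Lemma 1 with $\pi_1=r/v_0$ gives
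$$\limsup\mathcal E/f_2\le(1+2/s)\exp(\eta).$$

3. Take $\nu=(r/g_0)^{1/2}$, write $\theta+r/v_0=\zeta\nu$, and take $1/\sigma=\zeta^{1/2}\nu$. Again $\theta\sigma\to0$ and $\nu\sigma\to\infty$. Also $r/k\sim\nu$ and $r/\ell+r/v_0=o(\nu)$. Lemma 1 with $\pi_1=r/k$ gives
$$\limsup\mathcal E/\nu\le1+1/s+(1+2/s)\exp(\eta).$$

Letting $s\to\infty$ and $\eta\to0$ completes the proof. $\Box$

**Proof of Lemma 3 -** We use three facts about semialgebraic sets (van den Dries, 1998, Chapter 4). Polynomial images do not increase dimension. Closure preserves dimension. A set mapping into a set of dimension at most $p$, with fibres of dimension at most $p'$, has dimension at most $p+p'$. The first two also justify the parameter counts with which we apply the lemma.

We seek $H=[I_d,\ Z]$, where $Z$ is $d\times(d'-d)$. For each integer $\rho\le d$ with $\rho>p/(d'-d)$, consider
$$\{(M,M',Z):[M,\ M']\in\mathcal S,\ \operatorname{rank}M=\rho,\ MZ=M'\}.$$
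For given $M$ and $M'$, the solutions $Z$ form either the empty set or an affine space of dimension $(d-\rho)(d'-d)$. The displayed set thus has dimension at most $p+(d-\rho)(d'-d)<d(d'-d)$, and so does its projection onto $Z$. These finitely many projections cannot cover the space of all $Z$. Any $Z$ outside them has the required property. $\Box$

**Proof of Theorem 3 -** In the model of Section 5.2, fix $a$, $k$, $N$ and $H$, and let $\tau\to\infty$. Stack the $\xi_c$ as $\xi$ and write $y=B\xi+\chi$, where $\chi$ is uncorrelated with $\xi$. Write the left sides of (8) as $Jy$. The matrices $B$ and $J$ do not depend on $\tau$, we have $JB=I$, and the columns of $J$ belonging to the keys form $H$.

The matrix $V=C+e_1e_1^T$ is positive definite, $C+C'\succeq V$, and $C+C'\to V$. By (8), $\liminf G^*\ge Nav_0$.

Let $z$ be a coefficient vector with components $z_{cl}$, $z_j$ and $z_{cui}$ in $\mathbb R^{v_0}$. Then $Var(z^T\chi)\ge\tau F(z)$, where
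$$F(z)=\sum_{c,l}\|z_{cl}\|^2+\sum_{c,u,i}\sum_{t\ne i}(z_{cui})_t^2+\sum_{c,u}\Big\|C\sum_iz_{cui}\Big\|^2+\sum_j\Big\|V^{1/2}\Big\{z_j-\sum_{c,u,i}(H_{cj})_{ui}z_{cui}\Big\}\Big\|^2 .$$
The first sum comes from the targets' sampling errors. The second comes from $\zeta_{cui}$ when $t<i$ and from the shares' sampling errors when $t>i$. The third comes from the $\phi_{cu}$ and the fourth from the $\kappa_j$.

If $F(z)=0$, the four sums give in turn $z_{cl}=0$, $z_{cui}=m_{cui}e_i$ for some scalars $m_{cui}$, $m_{cui}=m_{cu}$ independently of $i$, and $z_j=\sum_{c,u}m_{cu}H_{cj}^Te_u$. Thus $F$ is a fixed non-negative quadratic form whose null space lies in the row space of $J$.

Fix $l$, and let $L_\tau$ consist of the rows of a reduced analysis for the targets $(1,l),\ldots,(a,l)$. With $W_\tau=I_a\otimes(C+C')$, their total standardised loss is
$$\|W_\tau^{-1/2}(I-L_\tau B)W_\tau^{1/2}\|^2+\operatorname{tr}\{W_\tau^{-1}L_\tau Var(\chi)L_\tau^T\}. \tag{15}$$
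Consider any sequence $\tau\to\infty$ along which (15) is bounded. The second term forces $F\to0$ on each row of $L_\tau$, so $L_\tau=M_\tau J+o(1)$ for some $M_\tau$. The first term shows that $M_\tau=L_\tau B+o(1)$ is bounded. Pass to a subsequence on which $M_\tau\to M$.

The key columns of $L_\tau$ form an element of $\mathcal L(a,k)$ and converge to $MH$. By (7), $\operatorname{rank}M\le av_0\beta$. With $W=I_a\otimes V$, the first term of (15) converges to
$$\|I-W^{-1/2}MW^{1/2}\|^2\ge av_0-\operatorname{rank}M\ge av_0(1-\beta).$$
The best gain from these $a$ targets therefore has limit superior at most $av_0\beta$. Summing over $l$, and allowing gain $v_0$ for each key and each share,
$$\limsup_{\tau\to\infty}\operatorname{eff}_r\le\beta+\frac{k+av_0^2}{Na}.$$
Taking $a$, $k$, $N$ and $\tau$ large, in that order, gives $\operatorname{eff}_r<r/v_0+\varepsilon/2$.

It remains to satisfy (6) and Assumption 1. Write the tabulated $R_g$ as $s_gD$. Add small multiples of the identity to $A$, $A'$ and $C$, and set $\gamma_g=ns_g$. A sample of size $n$ from each group then has $R_g=s_gD-C_{gg}/n$, which is positive definite for large $n$ and tends to $s_gD$. Continuity of $\operatorname{eff}_r$ gives the result for infinite populations, and also for all sufficiently small sampling fractions. $\Box$

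**Proof of Theorem 4 -** Adjusting only the first $q$ canonical directions gives a matrix of rank at most $q$, and retains a proportion at least $r/g_0$ of $RU_y(x)$.

Next choose variables so that $R_g=I$, and hence $\Sigma=K+I$. Select $r$ of the variables, and let $S$ index their sample means in all groups. Every block of $E_{y_S}(x)$ is supported on the same $r$ columns, so this is a reduced analysis of order $r$. Its gain is
$$\operatorname{tr}\{(\Sigma_{SS})^{-1}K_{SS}\}=g_0r-\operatorname{tr}\{(\Sigma_{SS})^{-1}\}\ge g_0r-\operatorname{tr}\{(\Sigma^{-1})_{SS}\}.$$
Averaged over all selections, the right side is $(r/v_0)(g_0v_0-\operatorname{tr}\Sigma^{-1})=(r/v_0)RU_y(x)$. This proves the lower bound.

For the upper bound we may assume that $d'=g_0v_0\ge2$. Put $d=\lfloor d'/2\rfloor$, so that $d(d'-d)\ge2d'^2/9$. The closure $\mathcal S$ of the set of matrices satisfying (3) is invariant under transposition. Its dimension is at most
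$$p=q(2g_0v_0+g_0^2)+g_0v_0^2\le4rd'^2/\min(g_0,v_0).$$
Take $H$ from Lemma 3, let $\Pi$ project onto its row space, and set $R_g=I$ and $K=\Pi+\tau^{-1}(I-\Pi)$ with $\tau\ge1$. Then $RU_y(x)\ge d/2$ and
$$G'(L)=2\operatorname{tr}L-\|\Pi L\Sigma^{1/2}\|^2-\tau\|(I-\Pi)L\Sigma^{1/2}\|^2,\qquad\Sigma\succeq I+\Pi .$$
Reduced analyses with $G'(L)\ge0$ satisfy $\|L\|^2\le2\operatorname{tr}L$, and so are bounded. Every limit $L$ of such analyses as $\tau\to\infty$ lies in $\mathcal S$ and satisfies $L=\Pi L$. Hence $L^T=MH$ for some $M$, and $\operatorname{rank}L\le p/(d'-d)$. The limiting gain is at most
$$2\operatorname{tr}(L\Pi)-2\|L\Pi\|^2\le\tfrac12\operatorname{rank}L,$$
since $2t-2t^2\le1/2$ for each singular value $t$ of $L\Pi$. Therefore $\mathcal E'\le p/\{d(d'-d)\}\le18r/\min(g_0,v_0)$. $\Box$
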